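\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dK}{\mathbb{K}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\ii}{\mathrm{i}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}
\title[Perfect powers in random Binomial-Fibonacci sequences]
{On perfect powers in random Binomial-Fibonacci sequences}
\author{Claude}
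\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fibonacci sequence contains only finitely many perfect powers. We ask whether this remains true for the random Binomial-Fibonacci sequences of Bercu and Gamboa, with parameters $N\geq 1$ and $0<p<1$. In the Bernoulli case $N=1$, we prove that there are almost surely infinitely many $k$-th powers if $p\geq 1-1/k$ and finitely many otherwise, and we find the growth exponent of their number. For $N\geq 2$, there are almost surely finitely many perfect powers. The sharp threshold rests on an unconditional theorem about nondegenerate Lucas sequences with coprime parameters: for each prime $\ell$, and for a set of indices $n$ of density one, the $n$-th term has a primitive prime divisor whose multiplicity is not divisible by $\ell$.
\end{abstract}

\maketitle

\section{Introduction and Motivation}

The search for perfect powers among Fibonacci numbers has a long history in arithmetic. Cohn \cite{COHN} determined the squares, and Bugeaud, Mignotte and Siksek \cite{BMS} proved that $0$, $1$, $8$ and $144$ are the only perfect powers. Random Fibonacci sequences have mainly been studied for their growth, whether the randomness lies in the signs, as in Viswanath \cite{VIS}, or in the delays, as in Ben-Naim and Krapivsky \cite{BNK}. We look here at their arithmetic, with one motivation from probability and one from number theory.

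The first motivation is the family of random Binomial-Fibonacci sequences recently introduced by Bercu and Gamboa \cite{BG}. Its simplest member, the Bernoulli-Fibonacci sequence, starts from $1,1,2$ and continues by
\begin{equation*}
X_{n+1}=\left\{\begin{array}{ll}
2X_n & \text{with probability } p,\vspace{1ex}\\
X_n+X_{n-1} & \text{with probability } 1-p.
\end{array}\right.
\end{equation*}
A strong law, a central limit theorem and a large deviation principle for $\log X_n$ are established in \cite{BG}. This sequence interpolates between the Fibonacci numbers, which contain finitely many perfect powers, and the powers of $2$, which contain infinitely many $k$-th powers for every $k$. It is therefore natural to ask how much doubling is needed to produce infinitely many squares, cubes, and so on. We shall see that the $k$-th powers appear exactly at
$$
p=1-\frac1k .
$$
The doubling steps make $X_n$ a product of random Fibonacci numbers. It is a $k$-th power as soon as the number of occurrences of each factor is a multiple of $k$. Whether this happens infinitely often is a recurrence problem for a random walk on a direct sum of cyclic groups, of the kind solved by Darling and Erd\H{o}s \cite{DE} and by Flatto and Pitt \cite{FP}. The difficulty lies in the converse. A product of Fibonacci numbers may be a power by accident, as shown by $F_3F_6=4^2$ or $F_{12}=12^2$, and we have to prove that such accidents are rare.

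This leads to the second motivation. Perfect powers in products of terms of a Lucas sequence have been studied when the indices lie in an interval by Luca and Shorey \cite{LS}, when there are fewer factors than the prime exponent by Bugeaud {\it et al} \cite{BLMS}, and when the indices are pairwise coprime by Kym \cite{KYM}. Our products obey no such restriction, and we need information on the multiplicities of primitive prime divisors. The theorems of Carmichael \cite{CAR} and of Bilu, Hanrot and Voutier \cite{BHV} give the existence of these divisors but not their multiplicities. Granville \cite{GRA} found a primitive divisor of odd multiplicity at every index $n\neq 1,2,6$ when the characteristic roots are real and their product is $2$ modulo $4$, a condition which excludes the Fibonacci sequence. For the latter, quadratic characters give odd multiplicities at special indices, such as the powers of a prime $q>5$ with $q\equiv\pm2 \pmod 5$; see \cite[Section 6]{RIA} and the work of Ross, Shen and Cai quoted there. Assuming the $abc$ conjecture, Riasat \cite{RIA} recently obtained a primitive divisor of multiplicity one for a set of indices of density one. We prove, with no conjecture and for every prime $\ell$, that a primitive divisor of multiplicity prime to $\ell$ exists for a set of indices of density one. To the best of our knowledge, this is new even for the Fibonacci sequence with $\ell=2$, and for $2^n-1$ with $\ell=3$.

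Section 2 recalls the model and writes it as a random product. Section 3 states the results on perfect powers and on primitive divisors, and Section 4 lists some open questions. The proofs occupy three Appendices.

\section{Binomial-Fibonacci sequences as random products}

\begin{defi}[\cite{BG}]
Let $N\geq 1$ and $0<p<1$. Let $(\theta_n)$ be independent Binomial $\cB(N,p)$ random variables, and call $\Delta_n=N-\theta_n$ the delays. The random Binomial-Fibonacci $\cB\cF(N,p)$ sequence is defined by $X_n=F_{n+1}$ for $0\leq n\leq N+1$ and, for $n\geq N+1$, by
\begin{equation}
\label{REC}
X_{n+1}=X_n+X_{n-\Delta_{n+1}}.
\end{equation}
The case $N=1$ is the random Bernoulli-Fibonacci $\cB\cF(p)$ sequence.
\end{defi}

Here $(F_n)$ is the Fibonacci sequence, with $F_1=F_2=1$. As observed in \cite[Appendix B]{BG}, the ratios of $(X_n)$ regenerate after $N$ consecutive doublings. Indeed, if
\begin{equation}
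\label{ZEROS}
\Delta_{n-N+1}=\cdots=\Delta_n=0,
\end{equation}
then $(X_{n-N},\ldots,X_n)=X_{n-N}(1,2,\ldots,2^N)$. We put $\tau_0=2$ if $N=1$. If $N\geq 2$, we let $\tau_0$ be the first $n\geq 2N+1$ satisfying \eqref{ZEROS}. For $j\geq 1$, let $\tau_j$ be the first $n\geq \tau_{j-1}+N$ satisfying \eqref{ZEROS}, and call $(\Delta_n)_{\tau_{j-1}<n\leq\tau_j}$ the $j$-th block. The blocks are independent and identically distributed, and independent of the delays up to time $\tau_0$. Their lengths and $\tau_0$ have exponentially decreasing tails.

Since \eqref{REC} is linear with integer coefficients, the quotients
$$
a_{j,i}=\frac{X_{\tau_{j-1}+i}}{X_{\tau_{j-1}-N}}\quad (0\leq i<\tau_j-\tau_{j-1})
\qquad\text{and}\qquad
W_j=\frac{X_{\tau_j-N}}{X_{\tau_{j-1}-N}}
$$
are integers, at least $2$, which depend only on the $j$-th block. Hence the $W_j$ are independent copies of an integer random variable $W$ with $\dE[\log W]<\infty$. Setting $S_0=1$ and $S_j=W_1\cdots W_j$, we obtain
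\begin{equation}
\label{PROD}
X_{\tau_{j-1}+i}=X_{\tau_0-N}\,S_{j-1}\,a_{j,i}.
\end{equation}
For example, let $N=1$ and $G_j=\tau_j-\tau_{j-1}-1$, so that $\dP(G_j=g)=p(1-p)^g$ for $g\geq0$. Then \eqref{PROD} is the factorization used in \cite[Appendix C]{BG}:
\begin{equation}
\label{PRODBER}
W_j=F_{G_j+3},\qquad S_j=X_{\tau_j-1},\qquad X_{\tau_{j-1}+g}=S_{j-1}F_{g+3}\quad(0\leq g\leq G_j).
\end{equation}

Throughout, $q$ and $\ell$ denote primes and $\ord_q$ is the $q$-adic valuation. The next definition singles out the values of $W$ which cannot combine into a power by accident.

\begin{defi}
Let $k\geq2$. A family of positive integers $w_1,\ldots,w_s$ is $k$-triangular if, for every $i$ and every prime $\ell$ dividing $k$, there is a prime $q$ such that $q\nmid w_1\cdots w_{i-1}$ and $\ell\nmid\ord_q(w_i)$.
\end{defi}

\section{Main results}

We begin with the Bernoulli-Fibonacci sequence. For an integer $a\geq 2$, let $e(a)$ be the largest $k\geq1$ such that $a$ is a $k$-th power. Let $Z_n(k)$ be the number of $k$-th powers among $X_2,\ldots,X_n$.

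\begin{thm}
\label{T-BER}
Let $(X_n)$ be a $\cB\cF(p)$ sequence with $0<p<1$, and let $k\geq 2$. If $p<1-1/k$, then $(X_n)$ contains almost surely finitely many $k$-th powers. If $p\geq 1-1/k$, then it contains almost surely infinitely many $k$-th powers, and
\begin{equation}
\label{COUNT}
\lim_{n\to\infty}\frac{\log Z_n(k)}{\log n}=1+\frac{\log k}{\log(1-p)}\hspace{1cm}\text{a.s.}
\end{equation}
Moreover, for every $0<p<1$,
\begin{equation}
\label{LIMSUP}
\limsup_{n\to\infty}\,e(X_n)=\left\lfloor\frac1{1-p}\right\rfloor\hspace{1cm}\text{a.s.}
\end{equation}
\end{thm}
\noindent{\bf Proof.} See Appendix A. \hfill$\square$

\begin{rem}
Formula \eqref{LIMSUP} handles all exponents at once. It shows that for $p<1/2$ the total number of perfect powers is almost surely finite, as for the Fibonacci sequence. A fair coin gives infinitely many squares, although only $n^{o(1)}$ up to time $n$. For $p=3/4$, there are $n^{1/2+o(1)}$ squares up to time $n$, infinitely many cubes and fourth powers, and finitely many higher powers. None of these transitions is visible on the Lyapunov exponent computed in \cite{BG}, which is analytic on $]0,1[$.
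\end{rem}

The second result says that the transitions disappear as soon as a delay equal to $2$ is allowed, however close $p$ is to $1$.

\begin{thm}
\label{T-BIN}
Let $(X_n)$ be a $\cB\cF(N,p)$ sequence with $N\geq 2$ and $0<p<1$. Then the number of indices $n$ for which $X_n$ is a perfect power has finite expectation. In particular, it is almost surely finite.
\end{thm}
\noindent{\bf Proof.} See Appendix B. \hfill$\square$

\medskip
We finally state the deterministic result behind Theorem \ref{T-BER}. A nondegenerate Lucas sequence with coprime parameters is a sequence
$$
U_n=\frac{\alpha^n-\beta^n}{\alpha-\beta}
$$
where $\alpha+\beta$ and $\alpha\beta$ are nonzero coprime integers and $\beta/\alpha$ is not a root of unity. A primitive divisor of $U_n$ is a prime which divides $U_n$ but none of $U_1,\ldots,U_{n-1}$. For a prime $\ell$, let $\cE_\ell$ be the set of $n\geq1$ such that $\ell$ divides $\ord_q(U_n)$ for every primitive divisor $q$ of $U_n$.

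\begin{thm}
\label{T-LUCAS}
Let $(U_n)$ be a nondegenerate Lucas sequence with coprime parameters. Then each set $\cE_\ell$ has density zero, uniformly in $\ell$:
\begin{equation}
\label{DENS}
\lim_{K\to\infty}\ \sup_{\ell\text{ prime}}\ \frac{\big|\cE_\ell\cap[1,K]\big|}{K}=0.
\end{equation}
\end{thm}
\noindent{\bf Proof.} See Appendix C, which does not use Appendices A and B. \hfill$\square$

\begin{rem}
The proof does not rule out any single index. If $\cE_\ell$ were large, it would contain all the integers $mq_1\cdots q_t$, where $m$ is fixed and small and each prime $q_i$ runs over a few very close values. In an alternating product of the corresponding primitive parts, most factors cancel. What remains is the value of a rational function of small degree and height at a point of large height, and a Pad\'e approximation shows that it is not an $\ell$-th power. This last step belongs to Runge's method, in the form with several places due to Bombieri \cite{BOM}. Binomial expansions of roots of power sums are also the starting point of Corvaja and Zannier \cite{CZ}.
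\end{rem}

\section{To go further}

At the critical value $p=1-1/k$, Theorem \ref{T-BER} only says that $Z_n(k)$ tends to infinity and is $n^{o(1)}$. We expect the order of $\dE[Z_n(k)]$ to be $\log n$, but our upper bound would need a much finer knowledge of the sets $\cE_\ell$. We do not know whether these sets are finite for the Fibonacci sequence, nor whether their union over all $\ell$ has density zero. It would also be interesting to study perfect powers when the delay $0$ is forbidden, as in \cite{BNK}, since the factorization \eqref{PROD} was obtained from the doubling steps.

\section*{Appendix A}
\begin{center}
{\small PROOF OF THE PHASE TRANSITION}
\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

We start with some tools which are valid for all $N\geq1$. Let $\cP_k$ be the set of $k$-th powers of positive integers. Let $(\Pi(t))$ be a Poisson process of rate one, independent of $(X_n)$, and put $S(t)=S_{\Pi(t)}$. The integral of $\dP(\Pi(t)=j)$ over $[0,T]$ is the probability that the $(j+1)$-th jump occurs before $T$. It equals $1$ for $T=\infty$, and it is at least $1/2$ for $T\geq 2j+2$ by Markov's inequality. Hence, for any set $\cQ$ of integers,
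\begin{align}
\sum_{j=0}^\infty\dP(S_j\in\cQ)&=\int_0^\infty\dP(S(t)\in\cQ)\,dt,\label{DEPOIS}\\
\sum_{j=0}^n\dP(S_j\in\cQ)&\leq2\int_0^{2n+2}\dP(S(t)\in\cQ)\,dt.\label{DEPOISN}
\end{align}
An integer $b\geq2$ can lie in $\cP_\ell$ only if $\ell\leq\log_2b$. Also, $\dP(S(t)=1)=e^{-t}$ and $\dE[\log_2S(t)]=t\,\dE[\log_2W]$. Therefore, for all integers $a\geq1$ and all real $\ell_0\geq2$,
\begin{equation}
\label{UNION}
\dP\Big(aS(t)\in\bigcup_{\ell\geq\ell_0}\cP_\ell\Big)\leq e^{-t}+\frac{\log_2a+t\,\dE[\log_2W]}{t^3}+\sum_{\ell_0\leq\ell\leq t^3}\dP(aS(t)\in\cP_\ell).
\end{equation}

\begin{lem}
\label{L-ANTI}
Let $w_1,\ldots,w_s$ be a $k$-triangular family such that $t\,\dP(W=w_i)\geq x>0$ for all $i$. Then, for every integer $a\geq1$,
$$
\dP(aS(t)\in\cP_k)\leq\Big(\frac1k+\frac1{\sqrt x}\Big)^s.
$$
\end{lem}

\begin{proof}
Suppose that $\prod w_i^{b_i}=y^k$ with $b_i\in\dZ$ and $y$ a positive rational number, and let $\ell$ divide $k$. If some $b_i$ is not divisible by $\ell$, take the largest such $i$ and the prime $q$ given by triangularity. Then the $q$-adic valuation of the product is not divisible by $\ell$, which is absurd. So $\ell$ divides every $b_i$. Taking $\ell$-th roots and repeating, we find that $k$ divides every $b_i$.

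The numbers $n_w$ of indices $j\leq\Pi(t)$ with $W_j=w$ are independent Poisson variables with means $t\,\dP(W=w)$. Condition on those with $w\notin\{w_1,\ldots,w_s\}$. By the first paragraph, at most one value of $(n_{w_1},\ldots,n_{w_s})$ modulo $k$ makes $aS(t)$ a $k$-th power. Now a Poisson variable of mean $z$ is congruent to $b$ modulo $k$ with probability
\begin{equation}
\label{FOURIER}
\pi_b(z)=\frac1k\sum_{-k/2<j\leq k/2}e^{-2\pi\ii jb/k}\exp\big(z(e^{2\pi\ii j/k}-1)\big).
\end{equation}
The $j$-th term of the sum has modulus at most $\exp(-8zj^2/k^2)$. Consequently,
$$
\pi_b(z)\leq\frac1k+2\int_0^\infty e^{-8zu^2}du\leq\frac1k+\frac1{\sqrt z},
$$
and the lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T-BER}.}
Let $N=1$, $\lambda=-\log(1-p)$ and $\rho=(\log k)/\lambda$. The condition $p\geq1-1/k$ is equivalent to $\rho\leq1$, and the limit in \eqref{COUNT} is $1-\rho$.

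\smallskip
{\it Upper bound for a fixed exponent.}
By \eqref{PRODBER}, the expected number of indices $\tau_{j-1}\leq n<\tau_j$ with $X_n\in\cQ$ is
\begin{equation}
\label{BLOCK}
\sum_{g=0}^\infty(1-p)^g\,\dP(S_{j-1}F_{g+3}\in\cQ)=\frac1p\,\dP(S_j\in\cQ).
\end{equation}
Let $0<\varepsilon<1$ and $K=(1-\varepsilon)(\log t)/\lambda$. For $3\leq n\leq K$, we have
$$
t\,\dP(W=F_n)=tp(1-p)^{n-3}\geq pt^\varepsilon.
$$
Consider the sets $\cE_\ell$ of the Fibonacci sequence, and let $s_k(K)$ be the number of $3\leq n\leq K$ which lie in no $\cE_\ell$ with $\ell\mid k$. The corresponding $F_n$, in increasing order, form a $k$-triangular family. Lemma \ref{L-ANTI} gives
\begin{equation}
\label{KEY}
\dP(S(t)\in\cP_k)\leq\Big(\frac1k+\frac1{\sqrt{pt^\varepsilon}}\Big)^{s_k(K)}.
\end{equation}
By Theorem \ref{T-LUCAS}, $s_k(K)=K-o(K)$. As $\varepsilon$ is arbitrary, we get
\begin{equation}
\label{UPPER}
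\dP(S(t)\in\cP_k)\leq t^{-\rho+o(1)}.
\end{equation}
If $\rho>1$, then \eqref{DEPOIS}, \eqref{BLOCK} and \eqref{UPPER} show that the number of $k$-th powers has finite expectation. If $\rho\leq1$, we use \eqref{DEPOISN} and $\tau_n>n$ to get $\dE[Z_n(k)]\leq n^{1-\rho+o(1)}$. Since $Z_n(k)$ is nondecreasing, Markov's inequality and the Borel-Cantelli lemma along the powers of $2$ give $Z_n(k)\leq n^{1-\rho+o(1)}$ almost surely.

\smallskip
{\it Lower bound.}
Assume that $\rho\leq1$. Let $Y_j$ be the sequence, indexed by $g\geq0$, whose $g$-th entry is the number of $i\leq j$ with $G_i=g$, reduced modulo $k$. Then $(Y_j)$ is a random walk on a direct sum of copies of $\dZ/k\dZ$, and $Y_j=0$ implies $S_j\in\cP_k$. We need a quantitative form of its recurrence. With $x_g=tp(1-p)^g$, we have
$$
u(t)=\dP(Y_{\Pi(t)}=0)=\prod_{g\geq0}\pi_0(x_g).
$$
Clearly $\pi_0(x)\geq e^{-x}$. By \eqref{FOURIER}, $k\pi_0(x)$ tends to $1$ exponentially fast, so there is a constant $C$ such that $k\pi_0(x)\geq e^{-C/x}$ for all $x\geq1$. For $t\geq1$, at most $1+(\log t)/\lambda$ of the $x_g$ exceed $1$, and the sum of their inverses is at most $1/p$. The sum of the other $x_g$ is also at most $1/p$. Hence, for $t\geq 1$,
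\begin{equation}
\label{LOWER}
u(t)\geq k^{-1}e^{-(C+1)/p}\,t^{-\rho}.
\end{equation}
Let $\sigma$ be the first return time of $(Y_j)$ to $0$, and let $z=n/(n+1)$. The renewal equation gives
$$
\int_0^\infty e^{-t/n}u(t)\,dt=\sum_{j=0}^\infty\dP(Y_j=0)z^{j+1}=\frac z{1-\dE[z^\sigma]}.
$$
By \eqref{LOWER}, the left-hand side tends to infinity with $n$. Thus $\sigma$ is almost surely finite, and there are almost surely infinitely many $k$-th powers. For $\rho=1$, this completes the proof of \eqref{COUNT}.

For $\rho<1$, the left-hand side is at least a constant times $n^{1-\rho}$. As $z^n\leq1/2$,
$$
\dP(\sigma\geq n)\leq2\big(1-\dE[z^\sigma]\big)=O(n^{\rho-1}),
$$
so that $\dE[\sigma^b]<\infty$ for $0<b<1-\rho$. The $i$-th return time $J_i$ is a sum of independent copies $\sigma_1,\ldots,\sigma_i$ of $\sigma$. By the strong law of large numbers, $J_i^b\leq\sigma_1^b+\cdots+\sigma_i^b=O(i)$ and $\tau_j=O(j)$ almost surely. So the $k$-th power $S_{J_i}$ occurs in $(X_n)$ at an index $O(i^{1/b})$. It follows that $\liminf\log Z_n(k)/\log n\geq b$ almost surely, and \eqref{COUNT} is obtained by letting $b$ tend to $1-\rho$.

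\smallskip
{\it All exponents at once.}
Take $\varepsilon=1/2$ in \eqref{KEY}. By the uniformity in \eqref{DENS}, when $t$ is large we have $s_\ell(K)\geq s$ for every prime $\ell$, where $s=(\log t)/(4\lambda)\geq2$. Put $\ell_0=2e^{8\lambda}$. For $t$ large and all $\ell\geq\ell_0$,
$$
\dP(S(t)\in\cP_\ell)\leq\Big(\frac2\ell\Big)^s+\Big(\frac{2}{p^{1/2}t^{1/4}}\Big)^s\leq\frac{\ell_0^2}{\ell^2t^2}+\frac1{t^5}.
$$
The right-hand side of \eqref{UNION} with $a=1$ is therefore $O(t^{-2})$. By \eqref{DEPOIS} and \eqref{BLOCK}, there are almost surely finitely many $n$ for which $e(X_n)$ has a prime factor $\ell\geq\ell_0$.

Let $k_0=\lfloor1/(1-p)\rfloor$. An integer greater than $k_0$, all of whose prime factors are less than $\ell_0$, has a divisor $k$ with $k_0<k\leq\ell_0k_0$. Each of these finitely many $k$ satisfies $p<1-1/k$. Hence $\limsup e(X_n)\leq k_0$ almost surely. The reverse inequality is trivial if $k_0=1$, and otherwise it follows from the lower bound with $k=k_0$. This proves \eqref{LIMSUP}. \hfill$\square$

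\section*{Appendix B}
\begin{center}
{\small PROOF OF THE FINITENESS FOR LONGER DELAYS}
\end{center}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

Let $N\geq2$. In Appendix A, the triangular family available at time $t$ had size of order $\log t$. We now construct one whose size is a power of $t$. We use the following consequence of Selberg's theorem \cite{SEL}, see \cite[Sections 4.3 and 4.4]{LUB}. If $\Sigma$ is a finite set generating the group $\SL_2(\dZ)$, there is $\eta>0$ such that, for all $m\geq2$ and every set $\cS$ containing at most half of the elements of $\SL_2(\dZ/m\dZ)$,
\begin{equation}
\label{EXPAND}
\max_{M\in\Sigma}|M\cS\setminus\cS|\geq\eta|\cS|.
\end{equation}
The set $\Sigma$ need not be symmetric, because $|M^{-1}\cS\setminus\cS|=|M\cS\setminus\cS|$.

\begin{lem}
\label{L-PRIME}
There is a constant $C\geq1$, depending on $N$ and $p$, such that for every odd prime $q$ one can find a positive integer $w_q$ with
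$$
\ord_q(w_q)=1,\qquad w_q\leq q^C,\qquad\dP(W=w_q)\geq q^{-C}.
$$
\end{lem}

\begin{proof}
Put
$$
V_n=\begin{pmatrix}X_{n-1}\\X_n-X_{n-1}\end{pmatrix},\qquad
M_1=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad
M_2=\begin{pmatrix}2&1\\1&0\end{pmatrix}.
$$
If $\Delta_{n+1}=1$, then $V_{n+1}=M_1V_n$. If $(\Delta_{n+1},\Delta_{n+2})=(1,2)$, then $V_{n+2}=M_2V_n$. Moreover, $V_{\tau_0}=2^{N-1}X_{\tau_0-N}(1,1)^T$. Any concatenation of the words $(1)$ and $(1,2)$, followed by $N$ zeros, is a possible block. If $M$ is the corresponding product of matrices, this block gives
\begin{equation}
\label{WM}
W=2^{N-1}(1,1)\,M\,(1,1)^T.
\end{equation}
The set $\Sigma$ of the four products $M_aM_b$ generates $\SL_2(\dZ)$, since
$$
(M_2M_1)(M_1M_1)^{-1}=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
(M_1M_1)^{-1}(M_1M_2)=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
$$
Let $\cS_j\subset\SL_2(\dZ/q^2\dZ)$ be the set of products of at most $j$ elements of $\Sigma$. By \eqref{EXPAND}, $|\cS_{j+1}|\geq(1+\eta)|\cS_j|$ until $\cS_j$ contains more than half of the group, which happens for some $j=O(\log q)$. Then $\cS_j$ meets $g\cS_j^{-1}$ for every $g$, so $\cS_{2j}$ is the whole group. In particular, there is a block of length $O(\log q)$ with
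$$
M\equiv\begin{pmatrix}1&q-2\\0&1\end{pmatrix}\pmod{q^2}.
$$
Its value \eqref{WM} satisfies $w_q\equiv2^{N-1}q\pmod{q^2}$. The two bounds hold because each step at most doubles the sequence and each delay has positive probability.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T-BIN}.}
Let $t$ be large and $Q=(t/100)^{1/C}$. Choose primes $q_1,q_2,\ldots$ in $]\sqrt Q,Q]$ one after the other, as long as possible, so that $q_i$ does not divide $w_{q_1}\cdots w_{q_{i-1}}$. Each $w_{q_i}$ has at most $2C$ prime factors in this interval. By Chebyshev's estimate, we obtain at least $\sqrt Q$ primes. The family $(w_{q_i})$ is $\ell$-triangular for every $\ell$, and $t\,\dP(W=w_{q_i})\geq100$. Lemma \ref{L-ANTI} yields
$$
\dP(aS(t)\in\cP_\ell)\leq(3/5)^{\sqrt Q}
$$
for all $a\geq1$ and all $\ell$. Let $\cP$ be the union of the $\cP_\ell$. Inserting this bound in \eqref{UNION} with $\ell_0=2$, and using \eqref{DEPOIS}, we find a constant $C'$ such that for all $a\geq1$,
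$$
\psi(a)=\sum_{j=0}^\infty\dP(aS_j\in\cP)\leq C'(1+\log a).
$$
The pair formed by $X_{\tau_0-N}$ and the $j$-th block is independent of $S_{j-1}$, and its distribution does not depend on $j$. By \eqref{PROD}, the expected number of $n\geq\tau_0$ with $X_n\in\cP$ is thus
$$
\dE\Big[\sum_{0\leq i<\tau_1-\tau_0}\psi(X_{\tau_0-N}\,a_{1,i})\Big]\leq C'\,\dE[\tau_1(1+\tau_1)]<\infty,
$$
where we used $X_{\tau_0-N}\,a_{1,i}=X_{\tau_0+i}\leq2^{\tau_1}$. As $\dE[\tau_0]$ is finite, the theorem is proved. \hfill$\square$

\section*{Appendix C}
\begin{center}
{\small PROOF OF THE THEOREM ON PRIMITIVE DIVISORS}
\end{center}
\setcounter{section}{3}\setcounter{equation}{0}\setcounter{lem}{0}

Put $c=\alpha\beta$, $r=\beta/\alpha$ and $\dK=\dQ(\alpha)$. All constants may depend on the sequence $(U_n)$, but never on $\ell$. For a place $v$ of $\dK$, let $|\cdot|_v$ extend the usual or the $q$-adic absolute value of $\dQ$, and let $\kappa_v=[\dK_v:\dQ_v]/[\dK:\dQ]\in\{1/2,1\}$. The product formula and the height of $a\in\dK^*$ read
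$$
\sum_v\kappa_v\log|a|_v=0,\qquad h(a)=\sum_v\kappa_v\log\max(1,|a|_v).
$$
Since $r$ is not a root of unity, $h(1/r)=h(r)>0$. So the set $\cV$ of places with $|r|_v<1$ is finite and nonempty. We need three lemmas, of a Diophantine, combinatorial and probabilistic nature respectively.

\begin{lem}
\label{L-PADE}
There is a constant $C_0\geq1$ with the following property. Let $L,D,s\geq1$ be integers and let $H\geq0$. Let $n_1,\ldots,n_s$ be distinct integers of the form $n_i=d_iL+a_i$, where the integers $d_i$ and $a_i$ satisfy
$$
d_i\geq1,\qquad d_1+\cdots+d_s\leq D,\qquad0\leq a_i\leq d_iH.
$$
Assume that, for some signs $\varepsilon_i=\pm1$ and some prime $\ell$,
\begin{equation}
\label{POWER}
\prod_{i=1}^s(1-r^{n_i})^{\varepsilon_i}=y^\ell,
\end{equation}
where $y$ is a positive rational number with $\ord_q(y-1)\geq2$ for all primes $q\mid c$. Then
$$
L\leq C_0D^3(H+\log\ell).
$$
\end{lem}

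\begin{proof}
Define
$$
T_v=\left\{\begin{array}{ll}
2D\max(1,|r|_v)^H&\text{if $v$ is archimedean},\vspace{1ex}\\
|\ell|_v^{-2}\max(1,|r|_v)^H&\text{otherwise},
\end{array}\right.
$$
and
$$
\Theta=\sum_v\kappa_v\log T_v=\log(2D)+2\log\ell+Hh(r).
$$
Then $\Theta\geq1$ and $1\leq T_v\leq e^{2\Theta}$. It is enough to prove that $L=O(D^2\Theta)$. Putting $\xi=r^L$, we may therefore assume that
\begin{equation}
\label{SMALL}
|\xi|_v\leq c^{-2}e^{-31D^2\Theta}\qquad\text{for all }v\in\cV.
\end{equation}

{\it Step 1: an algebraic power series.}
Consider the product of binomial series
$$
f(x)=\prod_{i=1}^s(1-r^{a_i}x^{d_i})^{\varepsilon_i/\ell}=\sum_{j=0}^\infty f_jx^j\in\dK[[x]].
$$
The coefficient $\binom{\pm1/\ell}{j}$ has absolute value at most $1$ and its denominator divides $\ell^{2j}$. The equation $\sum d_ij_i=j$ has at most $\binom{j+s-1}{j}\leq D^j$ solutions in nonnegative integers. Hence $|f_j|_v\leq T_v^j$ for all $j$ and $v$.

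We claim that $f$ is not a rational function. Choose $i$ with $d_i$ maximal, a complex number $\omega$ with $e^\omega=r$, and put $x_0=\exp((2\pi\ii-a_i\omega)/d_i)$. It is a simple root of $1-r^{a_i}x^{d_i}$. Suppose that $r^{a_j}x_0^{d_j}=1$. Raising to the power $d_i$ gives $r^{a_jd_i-a_id_j}=1$, so $a_jd_i=a_id_j$. Then $1=r^{a_j}x_0^{d_j}=\exp(2\pi\ii d_j/d_i)$, which forces $d_j=d_i$, then $a_j=a_i$, and so $j=i$. Thus the rational function $f^\ell$ has a simple zero or pole at $x_0$, and the claim follows.

\smallskip
{\it Step 2: a Pad\'e approximation.}
We choose a nonzero $B\in\dK[x]$ of degree at most $D$ such that the coefficients of $x^{D+1},\ldots,x^{2D}$ in $Bf$ vanish. This is a system of $D$ linear equations in $D+1$ unknowns, whose entries are bounded by $T_v^{2D}$ at each place $v$. By Cramer's rule, it has a nonzero solution each of whose entries is zero or, up to sign, a minor of the system. The coefficients of $B$ are then bounded by $T_v^{3D^2}$, and the $j$-th coefficient of $Bf$ by $T_v^{4D^2+j}$. Let $A$ be the part of $Bf$ of degree at most $D$, which is nonzero since $f_0=1$. Write
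$$
E=Bf-A=\sum_{j\geq\nu}E_jx^j\qquad\text{with }E_\nu\neq0.
$$
This is possible because $f$ is not rational, and $\nu\geq2D+1$.

To bound $\nu$ from above, write $f'/f=P/Q$, where $Q=\prod(1-r^{a_i}x^{d_i})$ and $P$ is a polynomial with $\deg P<\deg Q\leq D$. The polynomial
$$
\Omega=Q(A'B-AB')-PAB
$$
has degree at most $3D-1$. It is nonzero, for otherwise $A/B$ and $f$ would have the same logarithmic derivative and $f$ would be rational. Substituting $A=Bf-E$ gives $\Omega=PEB-Q(E'B-EB')$, which is divisible by $x^{\nu-1}$. Therefore
$$
2D+1\leq\nu\leq3D.
$$

{\it Step 3: at each $v\in\cV$, the series $f(\xi)$ converges to $y$.}
By \eqref{SMALL}, the series converges absolutely in $\dK_v$, and by \eqref{POWER} its sum is $\zeta y$ with $\zeta^\ell=1$. If $v$ is archimedean, it is real, because $|r|=1$ when $\alpha$ and $\beta$ are complex conjugates. Each binomial series then has a positive sum, so $\zeta=1$. If $v$ lies above a prime $q$, then $|\beta|_v<|\alpha|_v\leq1$, so $q\mid c$. We have $|\zeta y-1|_v\leq T_v|\xi|_v\leq q^{-2}$ and $|y-1|_v\leq q^{-2}$, whence $|\zeta-1|_v\leq q^{-2}$. But $\zeta\neq1$ would give $|\zeta-1|_v=|\ell|_v^{1/(\ell-1)}\geq1/q$. So again $\zeta=1$.

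\smallskip
{\it Step 4: the product formula.}
Let $\gamma=B(\xi)y-A(\xi)\in\dK$. By Step 3, $\gamma$ is the sum of the series $E(\xi)$ in $\dK_v$ for every $v\in\cV$. At every place we have $|E_\nu|_v\leq T_v^{7D^2}$, so the product formula for $E_\nu$ gives
$$
e^{-14D^2\Theta}\leq|E_\nu|_v\leq e^{14D^2\Theta}.
$$
For $v\in\cV$, we deduce from \eqref{SMALL} that
$$
\big|\gamma\xi^{-\nu}-E_\nu\big|_v\leq e^{14D^2\Theta}\sum_{j\geq1}\big(e^{2\Theta}|\xi|_v\big)^j\leq2e^{-15D^2\Theta}<|E_\nu|_v.
$$
Consequently $\gamma\neq0$, and
$$
|\gamma|_v\leq e^{15D^2\Theta}|\xi|_v^{2D+1}\qquad\text{for }v\in\cV.
$$
At the other places $|\xi|_v\geq1$, and the bounds on the coefficients of $A$ and $B$ give
$$
|\gamma|_v\leq T_v^{7D^2}|\xi|_v^D\max(1,|y|_v)\qquad\text{for }v\notin\cV.
$$
The product formula for $\gamma$ now yields
$$
0\leq O(D^2\Theta)-(2D+1)Lh(r)+DLh(r)+h(y).
$$
Finally, \eqref{POWER} implies $h(y)\leq\sum(n_ih(r)+\log2)\leq DLh(r)+D\Theta$. Hence $Lh(r)=O(D^2\Theta)$, as required.
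\end{proof}

The second lemma is a variant of the box theorem of Erd\H{o}s \cite{ERD}.

\begin{lem}
\label{L-BOX}
Let $I_1,\ldots,I_t$ be finite intervals of integers, each with at least $M\geq1$ elements. Every subset of $I_1\times\cdots\times I_t$ of density at least $8M^{-1/2^t}$ contains a product $J_1\times\cdots\times J_t$ where $|J_i|=2$ for $i\geq2$ and
$$
J_1=\{a,\ a+b,\ a+b',\ a+b+b'\}
$$
for some distinct positive integers $b$ and $b'$.
\end{lem}

\begin{proof}
Let $\cS$ be a subset of density $\varepsilon\geq4/M$. Fix a direction $i$, with unit vector $\mathbf u_i$, and an integer $b_0$. Put $z=|I_i|$. A line in direction $i$ with $x$ points of $\cS$ contains at least $x(x-3)/2$ pairs of points of $\cS$ whose distance is not $b_0$. By convexity, the average of this number over all lines is at least $\varepsilon z(\varepsilon z-3)/2\geq\varepsilon^2z^2/8$. There are fewer than $z$ possible distances. So, for some positive $b\neq b_0$, the set $\cS\cap(\cS-b\mathbf u_i)$ has density at least $\varepsilon^2/8$.

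We apply this operation in the directions $1,1,2,\ldots,t$, forbidding at the second step the distance chosen at the first. After $j\leq t$ steps, the density is at least $8M^{-2^j/2^t}\geq8/M$, so all $t+1$ steps can be performed. Any point of the final set is the lowest corner of a product of the required form.
\end{proof}

The third lemma says that most integers have a large gap just below their few largest prime factors. For $t\geq1$ and $\delta>0$, let $\cA_{t,\delta}(K)$ be the set of positive integers $n\leq K$ of the form
\begin{equation}
\label{SHAPE}
n=mq_1\cdots q_t,\qquad q_1>\cdots>q_t\geq\max(K^\delta,m^{10}),
\end{equation}
with $q_1,\ldots,q_t$ prime.

\begin{lem}
\label{L-GAP}
For every $\varepsilon>0$, there are $t_0\geq1$ and $\delta>0$ such that, for $K$ large, the union of the sets $\cA_{t,\delta}(K)$ with $t\leq t_0$ has at least $(1-\varepsilon)K$ elements.
\end{lem}

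\begin{proof}
Let $\xi_1>\xi_2>\cdots$ be the points of a Poisson process on $]0,\infty[$ with intensity $e^{-x}dx/x$, and put $V_i=\xi_i/\sum_j\xi_j$. The sequence $(V_i)$ has the Poisson-Dirichlet distribution \cite[Chapter 9]{KIN}. Let $n$ be uniform on the integers of $[1,K]$, with prime factors $q_1\geq q_2\geq\cdots$, the list being completed by ones. Billingsley's theorem \cite{BIL,DG} states that, for every $t_0$, the vector $(\log q_i/\log K)_{i\leq t_0}$ converges in distribution to $(V_i)_{i\leq t_0}$.

For $0<x\leq1/2$, let $\Gamma_x$ be the event that the process has a point in $]x,2x]$, has no point in $]x/20,x]$, and that its points in $]0,x/20]$ have sum less than $x/10$. These three conditions are independent. Their probabilities are at least $1-2^{-1/e}$, $1/20$ and $1/2$, the last one by Markov's inequality. So, with positive probability, $\Gamma_{2^{-j}}$ occurs for infinitely many $j$. This is a tail event for the restrictions of the process to the intervals $]2^{-j},2^{1-j}]$, hence it has probability one. On $\Gamma_x$, the smallest point $\xi_t$ above $x$ satisfies $\sum_{j>t}\xi_j<\xi_t/10$.

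It follows that, for $t_0$ large and $\delta$ small, $(V_i)_{i\leq t_0}$ lies with probability greater than $1-\varepsilon$ in the open set
$$
\bigcup_{t\leq t_0}\Big\{x_1>\cdots>x_t>\delta,\quad1-x_1-\cdots-x_t<x_t/10\Big\}.
$$
The same is then true of $(\log q_i/\log K)_{i\leq t_0}$ for $K$ large. Since $n\leq K$, this event implies \eqref{SHAPE} for some $t\leq t_0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T-LUCAS}.}
Let $\mu$ and $\phi$ be the M\"obius and Euler functions. For $n\geq2$, put
\begin{equation}
\label{PHI}
\Phi_n=\prod_{d\mid n}U_d^{\mu(n/d)}=\alpha^{\phi(n)}\prod_{d\mid n}(1-r^d)^{\mu(n/d)}.
\end{equation}
We use the following classical facts, see \cite[Lemma 1 and Corollary 3]{GRA}. The number $\Phi_n$ is an integer which divides $U_n$ and is coprime to $c$. A primitive divisor of $U_n$ has the same multiplicity in $\Phi_n$ as in $U_n$. Any other prime factor $q$ of $\Phi_n$ satisfies $n=z(q)q^j$ with $j\geq1$, where $z(q)$ is the index at which $q$ is primitive. In addition, $U_n$ has a primitive divisor for every $n>30$, by \cite{BHV}.

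The number of $n\leq K$ of the form $z(q)q^j$ is at most the number of prime powers up to $K$, which is $o(K)$. For every other $n\geq2$ in $\cE_\ell$, the integer $|\Phi_n|$ is an $\ell$-th power. Fix $t$ and $\delta$, and call $n$ {\it bad} if $n\in\cA_{t,\delta}(K)$ and $|\Phi_n|$ is an $\ell$-th power. By Lemma \ref{L-GAP}, it suffices to show that the number of bad integers is $o(K)$, uniformly in $\ell$. From now on, constants may depend on $t$ and $\delta$, and $K$ is large.

A bad $n$ satisfies $n\geq K^\delta>30$, so $2\leq|\Phi_n|\leq|U_n|\leq e^{O(K)}$. We may thus assume that $\ell=O(K)$. Write $\Phi_n=\pm y_n^\ell$ with $y_n$ a positive integer. The {\it color} of $n$ is the pair formed by this sign and by the class of $y_n$ modulo $c^2$. There are at most $2c^2$ colors.

Fix the integer $m$ in \eqref{SHAPE}, and put
$$
D=2^{t+1}m^2,\qquad\eta=\frac1{4tC_0D^3}.
$$
Note that $(1+\eta)^t\leq1+2t\eta\leq2$. Cut the positive integers into the intervals $[(1+\eta)^j,(1+\eta)^{j+1}[$ with $j\geq0$. A {\it cell} is a product of $t$ such intervals of integers which contains the vector $(q_1,\ldots,q_t)$ of some bad $n$ with this value of $m$. By \eqref{SHAPE}, such a vector satisfies
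\begin{equation}
\label{QLARGE}
q_i\geq m^6K^{2\delta/5}\qquad\text{for all }i.
\end{equation}
The interval containing $q_i$ has length at least $\eta q_i/2$. So each side of a cell contains at least $M=K^{\delta/3}$ integers.

\smallskip
We claim that, {\it in each cell, the vectors of the bad integers of a given color have density less than $8M^{-1/2^t}$.}

\smallskip
Suppose not, and let $J=J_1\times\cdots\times J_t$ be given by Lemma \ref{L-BOX}. Let $\chi_1$ take the values $1,-1,-1,1$ at $a,a+b,a+b',a+b+b'$. For $i\geq2$, let $\chi_i$ take the values $1$ and $-1$ at the two points of $J_i$. Then
\begin{equation}
\label{CANCEL}
\sum_{q\in J_i}\chi_i(q)=0\quad(1\leq i\leq t),\qquad\sum_{q\in J_1}\chi_1(q)(q-1)=0.
\end{equation}
For $\mathbf q=(q_1,\ldots,q_t)\in J$, put $\chi(\mathbf q)=\prod\chi_i(q_i)$ and $n(\mathbf q)=mq_1\cdots q_t$, and define
$$
y=\prod_{\mathbf q\in J}y_{n(\mathbf q)}^{\chi(\mathbf q)}.
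$$
The integers $n(\mathbf q)$ have the same color, the $y_{n(\mathbf q)}$ are coprime to $c$, and $\sum\chi(\mathbf q)=0$. Hence $y$ is a positive rational number congruent to $1$ modulo $c^2$, and $y^\ell=\prod\Phi_{n(\mathbf q)}^{\chi(\mathbf q)}$.

We expand this product by \eqref{PHI}, recalling that $q_1>\cdots>q_t>m$. Since $\phi(n(\mathbf q))=\phi(m)\prod(q_i-1)$, the powers of $\alpha$ cancel by the second identity in \eqref{CANCEL}. A divisor of $n(\mathbf q)$ is a divisor of $m$ times the product of some of the $q_i$. If $q_i$ is left out, the corresponding factor does not depend on the $i$-th coordinate, and it cancels by the first identity in \eqref{CANCEL}. There remains
\begin{equation}
\label{ALT}
y^\ell=\prod_{\mathbf q\in J}\ \prod_{d\mid m}\big(1-r^{dq_1\cdots q_t}\big)^{\chi(\mathbf q)\mu(m/d)}.
\end{equation}
Discard the factors with $\mu(m/d)=0$. The product is not empty, since $d=m$ remains, and the indices $dq_1\cdots q_t$ are distinct by unique factorization. As $|J|=2^{t+1}$, the sum of the numbers $d$ over all factors is at most $D$. Let $L$ be the least value of $q_1\cdots q_t$ on $J$, and let $H=2t\eta L$. Because $J$ lies in a single cell,
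$$
0\leq dq_1\cdots q_t-dL\leq dH.
$$
Lemma \ref{L-PADE} therefore applies to \eqref{ALT} and gives
$$
L\leq C_0D^3(2t\eta L+\log\ell)=\frac L2+C_0D^3\log\ell.
$$
So $L=O(m^6\log K)$, which contradicts \eqref{QLARGE} for $K$ large. The claim is proved.

\smallskip
It remains to sum over the colors, the cells and the values of $m$. For a given $m$ the cells are disjoint, and each of their points $(x_1,\ldots,x_t)$ satisfies $mx_1\cdots x_t\leq(1+\eta)^tK\leq2K$. This inequality has at most $2K(1+\log 2K)^t$ solutions in positive integers $m,x_1,\ldots,x_t$. The number of bad integers is thus at most
$$
2c^2\cdot8M^{-1/2^t}\cdot2K(1+\log2K)^t.
$$
Since $M=K^{\delta/3}$, this bound is $o(K)$, and it does not depend on $\ell$. Theorem \ref{T-LUCAS} follows. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BNK} {\sc Ben-Naim, E., and Krapivsky, P. L.} Weak disorder in Fibonacci sequences. {\em J. Phys. A 39} (2006), L301--L307.

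\bibitem{BG} {\sc Bercu, B., and Gamboa, F.} On random Binomial-Fibonacci sequences. arXiv:2609.37020 (2026).

\bibitem{BIL} {\sc Billingsley, P.} On the distribution of large prime divisors. {\em Period. Math. Hungar. 2} (1972), 283--289.

\bibitem{BHV} {\sc Bilu, Y., Hanrot, G., and Voutier, P. M.} Existence of primitive divisors of Lucas and Lehmer numbers. {\em J. Reine Angew. Math. 539} (2001), 75--122.

\bibitem{BOM} {\sc Bombieri, E.} On Weil's ``th\'eor\`eme de d\'ecomposition''. {\em Amer. J. Math. 105} (1983), 295--308.

\bibitem{BLMS} {\sc Bugeaud, Y., Luca, F., Mignotte, M., and Siksek, S.} Perfect powers from products of terms in Lucas sequences. {\em J. Reine Angew. Math. 611} (2007), 109--129.

\bibitem{BMS} {\sc Bugeaud, Y., Mignotte, M., and Siksek, S.} Classical and modular approaches to exponential Diophantine equations. I. Fibonacci and Lucas perfect powers. {\em Ann. of Math. 163} (2006), 969--1018.

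\bibitem{CAR} {\sc Carmichael, R. D.} On the numerical factors of the arithmetic forms $\alpha^n\pm\beta^n$. {\em Ann. of Math. 15} (1913), 30--70.

\bibitem{COHN} {\sc Cohn, J. H. E.} Square Fibonacci numbers, etc. {\em Fibonacci Quart. 2} (1964), 109--113.

\bibitem{CZ} {\sc Corvaja, P., and Zannier, U.} Diophantine equations with power sums and universal Hilbert sets. {\em Indag. Math. 9} (1998), 317--332.

\bibitem{DE} {\sc Darling, D. A., and Erd\H{o}s, P.} On the recurrence of a certain chain. {\em Proc. Amer. Math. Soc. 19} (1968), 336--338.

\bibitem{DG} {\sc Donnelly, P., and Grimmett, G.} On the asymptotic distribution of large prime factors. {\em J. London Math. Soc. 47} (1993), 395--404.

\bibitem{ERD} {\sc Erd\H{o}s, P.} On extremal problems of graphs and generalized graphs. {\em Israel J. Math. 2} (1964), 183--190.

\bibitem{FP} {\sc Flatto, L., and Pitt, J.} Recurrence criteria for random walks on countable Abelian groups. {\em Illinois J. Math. 18} (1974), 1--19.

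\bibitem{GRA} {\sc Granville, A.} Primitive prime factors in second-order linear recurrence sequences. {\em Acta Arith. 155} (2012), 431--452. arXiv:1212.6306.

\bibitem{KIN} {\sc Kingman, J. F. C.} {\em Poisson Processes}. Oxford University Press, 1993.

\bibitem{KYM} {\sc Kym, D.} Valuation separation for coprime Lucas products. arXiv:2605.24909 (2026).

\bibitem{LUB} {\sc Lubotzky, A.} {\em Discrete Groups, Expanding Graphs and Invariant Measures}. Progress in Mathematics 125, Birkh\"auser, 1994.

\bibitem{LS} {\sc Luca, F., and Shorey, T. N.} Products of members of Lucas sequences with indices in an interval being a power. {\em J. Number Theory 129} (2009), 303--315.

\bibitem{RIA} {\sc Riasat, S.} On primitive divisor multiplicities of Lucas sequences. arXiv:2611.20650 (2026).

\bibitem{SEL} {\sc Selberg, A.} On the estimation of Fourier coefficients of modular forms. {\em Proc. Sympos. Pure Math. 8} (1965), 1--15.

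\bibitem{VIS} {\sc Viswanath, D.} Random Fibonacci sequences and the number $1.13198824\ldots$ {\em Math. Comp. 69} (2000), 1131--1155.

\end{thebibliography}

\end{document}
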